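# Learning Multiplicity Tree Automata with Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habrard and Oncina showed that a tree series whose Hankel matrix has rank r can be learned from membership and equivalence queries, provided that its values are known exactly. We determine how far this exactness can be relaxed. We consider real series bounded by 1, to be learned with error 1/3 on the trees with at most m nodes and Strahler number at most s. For every κ > 0 we construct series on binary trees, with m ≤ r and s up to the order of log r, for which (1/2 − κ)(s − 1) log₂ r bits of precision are not enough. If the Hankel matrix has rank r only up to this precision, then exp(r^Ω(1)) queries are needed. If its rank is really at most r and the answers are rounded to this precision, then there is no polynomial time learner, assuming that inverting RSA is intractable. Conversely, we give a polynomial time learner, whose hypotheses are programs rather than automata, for which (1/2 + o(1)) s log₂ r bits suffice when m ≤ r and s is of order log r. On strings the same learner needs only O(log rm) bits.

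**Keywords:** multiplicity tree automata, Hankel matrix, approximate rank, query learning, lower bounds.

## 1 Introduction

A multiplicity tree automaton assigns a number to each tree by composing multilinear maps [BR82]. The least dimension of an automaton for a given series is the rank of its Hankel matrix [BL83, HO06]. Habrard and Oncina [HO06] used this fact to learn such automata in Angluin's model [Ang87], extending the string algorithm of Beimel et al. [BBB+00]. Marušić and Worrell [MW15] later gave an algorithm for compressed counterexamples, and lower bounds on the number of queries. All these works assume that a membership query returns an exact element of the field, and that the rank is exactly finite. Numerical data seldom satisfy either assumption.

For strings, both assumptions can be weakened at a polynomial cost. Golowich, Liu and Shetty [GLS25] learn sequence models whose matrices of logits are close to low rank, and their final error is polynomially related to the perturbation, the rank and the length. In numerical analysis, Savostyanov [Sav14] and Osinsky [Osi19] give upper bounds on the entrywise error of interpolation for tensor trains, which are string automata on words of a fixed length. We know of no earlier lower bound on the precision required to learn tree automata with queries.

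In this paper we show that a polynomial cost is impossible for trees. The relevant parameter is the Strahler number s, which is 0 for strings and can be logarithmic in the size m of a tree. Each unit of s costs a factor of about √r in precision. More exactly, we consider series bounded by 1, to be learned with error 1/3, and we prove three results.

- There are series whose Hankel matrices are within r^(−(1/2−κ)(s−1)) of rank r, entry by entry, and which require exp(r^Ω(1)) queries. Some of them are far from every automaton of dimension below exp(r^Ω(1)). This is unconditional (Theorem 1).
- Bounded automata of dimension r cannot be learned in polynomial time from answers rounded to that precision, under the cryptographic assumptions of Angluin and Kharitonov [AK95] (Theorem 2).
- Both problems are solved in polynomial time at precision r^(−(1/2+o(1))s−O(1)) when m ≤ r. The hypotheses are polynomial time programs, not automata (Theorem 3).

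The lower bounds hold for any fixed κ > 0, with r a fixed power of m and with s between 2 and a constant times log m. They allow arbitrary hypotheses, of polynomial running time in Theorem 2. Thus the constant 1/2 is optimal. In this range the number of bits needed is of order log r · log m for trees, whereas log r + log m is enough, up to a constant, for strings.

The construction hides an arbitrary Boolean function under a recursive majority vote. A single copy of the function can affect the vote only if other copies disagree at every level, and fingerprint tests charge a factor of about r^(−1/2) for each level. The counting step is the familiar three-branch argument by which trees have logarithmic cutwidth (see [Len82]). The algorithm takes two ideas from [GLS25]: a linear program that covers a whole path at once, and a determinant potential. What we add to it is the treatment of branching, with a loss that matches the lower bound.

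Section 2 fixes the model. Section 3 contains the construction and the two lower bounds, and Section 4 the algorithm.

## 2 Background

### 2.1 Tree Series

Let F be a fixed ranked alphabet of largest arity p ≥ 1. The number of nodes of a tree t is |t|. A *context* is a tree with exactly one occurrence of an extra constant □. We write t·c for the result of substituting the tree or context t for □ in c.

A *multiplicity tree automaton* (MTA) of dimension r over ℝ has a k-linear map µ(f) on ℝ^r for each symbol f of arity k, and a linear form λ. It computes the series S(t) = λ(µ(t)), where µ(f(t₁,…,t_k)) = µ(f)(µ(t₁),…,µ(t_k)). If the coordinates are viewed as states, S(t) is the sum of the weights of the bottom-up runs on t.

The *Hankel matrix* of a series S is H(t,c) = S(t·c). It has rank at most r if and only if S is computed by an MTA of dimension at most r [BL83, HO06]. In any MTA for S, the row of t is a linear function of µ(t).

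**Definition 1.** A series S is an *(r,ε)-series* if |S(t)| ≤ 1 for all t, and some matrix G of rank at most r satisfies |H(t,c) − G(t,c)| ≤ ε for all t and c.

The (r,0)-series are thus the series bounded by 1 that have an MTA of dimension at most r.

### 2.2 The Register Number

We define σ(t) by induction. Constants have σ = 0. For any other tree t, list its children t₁,…,t_k by non-increasing value of σ, breaking ties from left to right, and let

σ(t) = max_j (σ(t_j) + j − 1).

This is the classical *register number*. For p = 2 it is the Strahler number, and on strings it is 0. An induction gives σ(t) ≤ (p−1) log₂|t|.

We write t = f[t₁,…,t_k] when the children are listed in this order. Then f[ρ₁,…,ρ_k] is obtained by putting ρ_j in the place of t_j. We denote by M(m,s) the set of trees with |t| ≤ m and σ(t) ≤ s.

### 2.3 Queries of Finite Precision

The learner receives integers r, m, s, b and a rational accuracy 0 < γ ≤ 1. We always put ε = 2^(−b). The target S is an (r,ε)-series.

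- A *membership query* on any tree t returns a rational of O(b) bits within ε of S(t).
- An *equivalence query* submits a program h from M(m,s) to ℚ. The answer is YES if |h − S| ≤ γ on M(m,s). Otherwise it is a tree z ∈ M(m,s) with |h(z) − S(z)| > γ.

A learner may be randomized. It *succeeds* on S if it obtains YES with probability at least 1/2 against all oracles obeying these rules. It is *polynomial* if both it and its hypotheses run in time polynomial in r, m, b and 1/γ.

## 3 Hankel Matrices Close to Low Rank

This section uses the alphabet with one constant a, two unary symbols 0 and 1, and one binary symbol f. A word u = u(1)…u(L) is identified with the tree obtained by applying its letters to a, starting with u(1). The accuracy is γ = 1/3.

### 3.1 A Family of Tree Series

Fix integers w ≥ 2 and d ≥ 1, a length L, a divisor ℓ of L, and a prime q. A word of length L is *periodic* if it is a power of a word of length ℓ. For a *seed* ζ in the field 𝔽_q, let

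φ_ζ(u) = Σ_{i=1..L} u(i) ζ^(i−1),  ψ_ζ(u) = Σ_{i=1..L−ℓ} (u(i) − u(i+ℓ)) ζ^(i−1).

The *skeleton* is an ordered tree whose root has height J = w(d+1) − 1. A node of height 0 is a leaf. A node of height j > 0 has three children of height j−1 if w divides j, and one otherwise. The skeleton has 3^d leaves and n = w(3^(d+1) − 1)/2 nodes. Every leaf has d ancestors with three children, which we call *branching* nodes.

Label each node v with a word u_v of length L. According to whether v has zero, one or three children, put

⟨v⟩ = u_v,  ⟨v⟩ = f(u_v, ⟨v₁⟩),  or  ⟨v⟩ = f(f(f(u_v, ⟨v₁⟩), ⟨v₂⟩), ⟨v₃⟩).

The tree ⟨root⟩ is the *encoding* of the labelling. All encodings have the same shape, with fewer than n(L+2) nodes. Their register number is d+1: it is 1 at height 1, and increases by one exactly at the branching nodes. We write t_u for the encoding in which every label is u.

**Definition 2.** The *window* of v consists of v and its descendants at distance at most w. A seed ζ *passes* at v if ψ_ζ(u_v) = 0 and φ_ζ is constant on the labels of the window. The node v is *faulty* if u_v is not periodic or the labels of its window are not all equal.

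Let π_v be the fraction of seeds that pass at v. If v is not faulty, then π_v = 1. If v is faulty, the passing seeds are roots of a nonzero polynomial of degree less than L, so π_v ≤ L/q. For an encoding t, let P(t) = ∏_v π_v.

An assignment β of bits to the leaves extends to the skeleton by giving each node the majority value of its children. We call the value at the root maj(β).

**Definition 3.** Let ξ : {0,1}^L → {0,1}. For an encoding t, let

S_ξ(t) = maj(β) P(t), where β(v) = ξ(u_v) for each leaf v.

On all other trees S_ξ is 0.

The series takes values in [0,1], and

S_ξ(t_u) = ξ(u) for every periodic word u. (1)

A *reader* of width D for ξ is a deterministic automaton with D states that computes ξ from left to right, with transitions that may depend on the position. Every ξ has a reader of width 2^L.

**Lemma 1.** If ξ has a reader of width D, then S_ξ is computed by an MTA with rational weights in [0,1], having (L+1)Dq^(2w+3) *string states* and at most 14Jq^(2w+2) *node states*. Words reach only string states, and trees containing f reach only node states.

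*Proof.* A string state consists of a position i ∈ {0,…,L}, seeds ζ₀,…,ζ_w, registers y₀,…,y_w, y\* in 𝔽_q, and a state of the reader. The constant a reaches, with weight 1 and for every choice of seeds, the state with i = 0, zero registers and the initial state of the reader. Letters act deterministically, with weight 1, on string states with i < L. They update the reader and accumulate the sums above, so that after a word u of length L we have y_h = φ_{ζ_h}(u) for each h, and y\* = ψ_{ζ₀}(u).

A node state consists of a height j ∈ {1,…,J}, seeds ζ₀,…,ζ_w, registers y₀,…,y_w, and a nonempty list of bits, no longer than the number of children at height j. There are at most 14 such lists. The state is *finished* if the list has full length, and its value is then the majority of the list.

A string state with i = L and y\* = 0 can be used in two ways. As a right argument of f, it counts as finished, of height 0, with the value given by the reader. As a left argument, it counts as unfinished, with an empty list and any height in {1,…,J}.

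The symbol f applies to an unfinished left state of height j, with data ζ, y, and a finished right state of height j−1, with data ζ′, y′. For each 0 ≤ h < w it requires

ζ′_{h+1} = ζ_h, and also y′_{h+1} = y_h if j + h ≤ J.

The result, with weight 1/q, is the node state of height j with data ζ, y, whose list is that of the left state followed by the value of the right state. Finished states of height J and value 1 have final weight q^(−w−1). All other weights are 0.

Only encodings reach a finished state of height J. On an encoding, the conditions on seeds say that each skeleton node has one seed, and that ζ_h at v is the seed of the h-th ancestor of v. There are w additional seeds standing for the missing ancestors of the root, and these are never tested.

The conditions on registers compare, under the seed of v, the two ends of each edge in the window of v. Together with y\* = 0, they say that the seed of every node passes at that node. Hence q^(n+w) P(t) runs reach a finished state of height J. They all have value maj(β), and each contributes maj(β) q^(−(n−1)) q^(−w−1). The sum is S_ξ(t). ∎

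### 3.2 The Hankel Matrix

The next lemma says that a single leaf can decide the vote only on trees of very small weight.

**Lemma 2.** Let t be an encoding. Let β and β′ be assignments that differ only at a leaf v₀, with maj(β) ≠ maj(β′). Suppose that β(v) = ξ(u_v) for every leaf v ≠ v₀ whose label is periodic. Then P(t) ≤ (L/q)^(wd).

*Proof.* Let v be a branching ancestor of v₀. Its value changes between β and β′. Hence its two subtrees that do not contain v₀ have different values under β. Let Z_v consist of these two subtrees, the node v, and the w−1 nearest ancestors of v. The d sets Z_v are disjoint, since consecutive branching nodes are at distance w. It is enough to find w faulty nodes in each.

Suppose that the labels of v and of the two subtrees are not all equal. These nodes form a connected set, so some edge between them has different labels at its ends. The upper end of this edge and its w−1 nearest ancestors have both ends in their windows. These w nodes are faulty and belong to Z_v.

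Otherwise all these labels equal one word u. If u were periodic, both subtrees would have value ξ(u). So u is not periodic, and all the nodes of the two subtrees are faulty. There are at least 2w of them. ∎

**Lemma 3.** For every function ξ, the Hankel matrix of S_ξ is entrywise within (L/q)^(wd) of a matrix of rank at most (L + 1 + 14J) q^(2w+3).

*Proof.* If t contains f, let G(t,c) = S_ξ(t·c). By Lemma 1 these rows span a space of dimension at most 14Jq^(2w+2), whatever the width of the reader.

For the other rows we first define a bit χ(c) for each context c. If no word t makes t·c an encoding, let χ(c) = 0. Otherwise the hole of c lies in the label of a skeleton node v₀, and c determines v₀ and all the other labels. Give each leaf v ≠ v₀ the bit ξ(u_v), and give v₀ the bit 0 if it is a leaf. Let χ(c) be the resulting value of the root.

Let S₁ be the series associated with the constant function 1. It equals P on encodings. For a word t, put

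G(t,c) = χ(c) S₁(t·c).

These are rows of the Hankel matrix of S₁, with each column multiplied by a scalar. By Lemma 1 with D = 1, they span a space of dimension at most (L+1)q^(2w+3).

Finally, G(t,c) can differ from S_ξ(t·c) only if t·c is an encoding, v₀ is a leaf, and changing its bit changes the value of the root. The absolute difference is then P(t·c), and Lemma 2 applies. ∎

### 3.3 Lower Bounds

We now choose the parameters. Fix a rational κ with 0 < κ < 1/2. Take w ≥ 2 so large that

w(w−1) > (1/2 − κ)A, where A = 2w² + 3w + 3.

For an integer L and an integer s with 2 ≤ s ≤ 1 + log₃ L, put

r = L^A,  m = L³,  b = ⌊(1/2 − κ)(s−1) log₂ r⌋,  ε = 2^(−b). (2)

We use the construction with d = s−1 and a prime q between L^w and 2L^w. For L large enough in terms of κ, the following facts hold.

- **(a)** The skeleton has at most L leaves and n < 3wL/2, so all encodings belong to M(m,s).
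- **(b)** The rank in Lemma 3, and the dimension in Lemma 1 when D ≤ L+2, are O(L^(A−1)), and so are less than r.
- **(c)** (L/q)^(wd) ≤ L^(−w(w−1)d) ≤ (1/4) r^(−(1/2−κ)d) ≤ ε/4.

**Theorem 1.** Take the parameters (2), with L large enough.

1. A learner that succeeds on all (r,ε)-series within Q queries has Q ≥ 2^(L−1)/L. This holds even with exact membership answers and unlimited computation.
2. There is an (r,ε)-series S such that every real MTA within 1/3 of S on M(m,s) has dimension greater than 2^(L/4).

*Proof.* Take ℓ = L, so that every word of length L is periodic. By Lemma 3, (b) and (c), every S_ξ is an (r,ε)-series.

For the first claim, choose ξ uniformly at random, and let the oracles draw its values only when they need them. A membership query draws at most L values.

On an equivalence query h, call a word u *wrong* if |h(t_u) − ξ(u)| > 1/3. By (1), t_u is then a counterexample. The oracle first looks for a wrong word among those already drawn. If there is none, it draws new values one at a time until it finds one. Each new word is wrong with probability at least 1/2, so at most two draws are expected. If the words run out, ξ is fully known and the oracle gives any legal answer.

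The expected number of draws in Q queries is at most QL. The answer YES is given only after all 2^L draws. Hence QL ≥ 2^L/2.

For the second claim we use Warren's theorem [War68]: if K ≥ ν, then K real polynomials of degree at most Δ in ν variables take at most (4eΔK/ν)^ν sign vectors in {−1,1}^K.

Suppose that every S_ξ is approximated by an MTA of dimension k = ⌊2^(L/4)⌋, smaller automata being padded. Such an MTA has ν ≤ 5k³ parameters. Its value on t_u, minus 1/2, is a polynomial of degree at most m+1 in them. By (1), these K = 2^L polynomials take all 2^K sign vectors. Therefore

2^L ≤ 5 · 2^(3L/4) · log₂(4e(m+1)2^L),

which is false for large L. ∎

We turn to series that have a small automaton. Angluin and Kharitonov [AK95] proved that no polynomial time algorithm predicts Boolean formulas from random examples, under arbitrary distributions, and membership queries, if any one of the following problems is intractable: inverting RSA, deciding quadratic residuosity, or factoring Blum integers. Our reduction also uses the device of repeating the input, due to Pitt and Warmuth [PW90].

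**Theorem 2.** Assume that one of these three problems is intractable. Take the parameters (2), where s = s(L) is computable in time polynomial in L. Then no polynomial learner succeeds on all (r,0)-series for all large L. This holds even if the target is computed by an MTA of dimension at most r with rational weights in [0,1], and each membership answer is the multiple of ε nearest to the true value.

*Proof.* Let g be an unknown formula in ℓ variables, built with AND and OR from at most T occurrences of literals. Put L = ℓT, increasing T if necessary so that L is large.

Evaluate g from left to right, skipping the subformulas that can no longer affect the result. The current occurrence of a literal and its value determine either the result or the next occurrence to examine, which lies further to the right. Split a word of length L into T blocks of length ℓ, and let the i-th occurrence take its variable from the i-th block. This gives a reader of width T+2 for a function ξ with ξ(x^T) = g(x). By Lemma 1 and (b), S_ξ is an (r,0)-series of the stated kind. We simulate its oracles with those of g.

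*Membership queries.* If t is not an encoding, answer 0. Otherwise compute P(t) by trying all the seeds at each node. This takes polynomial time, because w is fixed. Give each leaf with a periodic label x^T the bit g(x), obtained by a query to g, and give the other leaves the bit 0. Call this assignment β, and answer with maj(β)P(t) rounded to the nearest multiple of ε.

If maj(β) is the true value of the root, the answer is correct. If it is not, change the bits of the leaves with nonperiodic labels to their true values, one at a time. One of these changes alters the root. By Lemma 2 and (c), P(t) ≤ ε/4. Both 0 and P(t) then round to 0, so the answer is again correct.

*Equivalence queries.* Given h, let h′(x) = 1 if h(t_u) ≥ 1/2 for u = x^T, and h′(x) = 0 otherwise. Submit h′ as a hypothesis for g, and stop if it is correct. If x is a counterexample and u = x^T, then |h(t_u) − S_ξ(t_u)| ≥ 1/2 by (1). So t_u is a legal answer.

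Any hypothesis that deserves YES has h′ = g. A polynomial learner therefore yields a polynomial time exact learner for formulas, whose success probability can be increased by repetition. Replacing equivalence queries by tests on random examples, as in [Ang87], gives a prediction algorithm that contradicts [AK95]. ∎

Floating point answers would not help. The same simulation works for (1 + S_ξ)/2, which needs one more state and has all its values in [1/2, 1].

## 4 Inference Algorithm

We return to an arbitrary fixed alphabet. Throughout this section we assume that

2^b ≥ (6m/γ) · (64rb)^((s+p+2)/2). (3)

In particular r ≤ 2^b. Put

N = 8rb,  B = ⌈√N⌉,  τ = 6Bε.

The learner asks about each tree at most once and clips the answer to [−1,1]. We call the result Ŝ(t). To analyse a finite part of an execution, we set Ŝ = S on the trees not yet queried. The Hankel matrix Ĥ of Ŝ is then within 2ε of a matrix G of rank at most r with entries in [−2,2].

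**Lemma 4.** In any sequence of N rows of Ĥ, some row is entrywise within τ of a linear combination of the preceding rows whose coefficients have ℓ₁-norm at most B. The same holds for columns.

*Proof.* Among the N corresponding rows of G, choose a basis of their span with maximal volume. By Cramer's rule, and after padding with zeros, the entry of G in the i-th row and column c is ⟨u_i, v_c⟩, with u_i ∈ [−1,1]^r and v_c ∈ [−2,2]^r.

Let Γ_i = ε²I + Σ_{j<i} u_j u_jᵀ. Then det Γ_{i+1} = (1 + u_iᵀ Γ_i⁻¹ u_i) det Γ_i. By Hadamard's inequality,

det Γ_{N+1} / det Γ₁ ≤ (1 + N·4^b)^r ≤ 2^((4+4b)r) ≤ 2^N.

Hence u_iᵀ Γ_i⁻¹ u_i ≤ 1 for some i. Put g = Γ_i⁻¹ u_i and α_j = ⟨u_j, g⟩ for j < i. We obtain

u_i = ε²g + Σ_j α_j u_j  and  ε²‖g‖₂² + Σ_j α_j² ≤ 1.

So Σ_j |α_j| ≤ √N ≤ B. This combination has error at most 2ε√r in G, and at most 2ε√r + 2ε(1+B) ≤ τ in Ĥ. For columns, transpose both matrices. ∎

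We use formal linear combinations ρ of trees, and write ‖ρ‖ for the ℓ₁-norm of their coefficients. Symbols, substitution and Ŝ are extended to them by multilinearity.

**Definition 4.** A *table* consists of a finite set X of trees and a finite set Y of contexts. Let X⁺ contain X and all the trees f(x₁,…,x_k) with x_i ∈ X, including the constants. The table stores Ŝ(x) for x ∈ X, and Ŝ(t·y) for t ∈ X⁺ and y ∈ Y. A *code* is a linear combination α of elements of X with ‖α‖ ≤ B.

We put |ρ|_Y = max_{y∈Y} |Ŝ(ρ·y)|, which is 0 if Y is empty. All our tables will satisfy |X|, |Y| < N, and the trees of X will have at most m nodes.

For t = f[t₁,…,t_k] we define three tolerances by induction, reading δ(t₁) as 0 when k = 0:

Λ(t) = Σ_{j=2..k} B^(j−2) δ(t_j),

θ(t) = Λ(t) + 4B^p τ,

δ(t) = δ(t₁) + 2BΛ(t) + 7B^(p+1) τ.

For j ≥ 2 we have 2B^(j−1) ≤ (2B)^(j−1), and for every j we have σ(t_j) + j − 1 ≤ σ(t). By induction,

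δ(t) ≤ 7B^(p+1) τ |t| (2B)^σ(t).

Since 2B ≤ 8√(rb) and p ≥ 1, condition (3) gives, for every z ∈ M(m,s),

δ(z) + ε ≤ 43 B^(p+2) (2B)^s mε ≤ 6 (2B)^(s+p+2) mε ≤ γ. (4)

The edges from each node f[t₁,…,t_k] to its child t₁ partition the nodes of a tree into *main paths*. Below, a node is denoted by the subtree rooted at it, and different occurrences of a subtree are treated separately. The hypothesis associated with a table is the following program, which makes no queries.

> **Algorithm Eval(z)**
> **input:** a tree z ∈ M(m,s)
> **output:** a rational number
>
> 1. Take the main paths of z one at a time, each after all the paths that hang from it. Apply steps 2 and 3 to each.
> 2. Look for codes α(t), one for each node t = f[t₁,…,t_k] of the path, such that |α(t) − f[α(t₁),…,α(t_k)]|_Y ≤ θ(t) at all these nodes. If there are none, halt with output 0.
> 3. Truncate the coefficients of these codes toward zero, to multiples of τ/(2NB^p).
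> 4. When all the paths are done, output Ŝ(α(z)).

In step 2 the codes α(t₂),…,α(t_k) are already fixed. The step is therefore a linear program, which we solve deterministically. Step 3 keeps the bit lengths polynomial. It moves each code by at most τ/(2B^p) in norm, so afterwards

|α(t) − f[α(t₁),…,α(t_k)]|_Y ≤ θ(t) + τ. (5)

We now fix a counterexample z and show how it improves the table.

**Definition 5.** A tree t is *covered* if |t − α|_Y ≤ τ for some code α. A context c is *covered* if there are coefficients β_y, for y ∈ Y, with Σ_y |β_y| ≤ B and

|Ŝ(t·c) − Σ_y β_y Ŝ(t·y)| ≤ τ

for every t that belongs to X⁺ or is a subtree of z.

Both properties can be tested with membership queries and linear programming. If c is covered, and ρ is a combination of elements of X⁺ and subtrees of z, then

|Ŝ(ρ·c)| ≤ B|ρ|_Y + τ‖ρ‖. (6)

For a node t that has received a code in Eval(z), let err(t,c) = |Ŝ((t − α(t))·c)|.

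**Lemma 5.** Suppose that t and all its descendants have received codes, and that err(t,c) > δ(t). Then an uncovered context of size at most |c| + pm|t| can be found in polynomial time.

*Proof.* If c is uncovered, return it. Otherwise write t = f[t₁,…,t_k] and

t − α(t) = ρ + Σ_{j=1..k} f[α(t₁),…,α(t_{j−1}), t_j − α(t_j), t_{j+1},…,t_k],

where ρ = f[α(t₁),…,α(t_k)] − α(t). This ρ is supported on X⁺, and ‖ρ‖ ≤ 2B^p. By (5) and (6),

|Ŝ(ρ·c)| ≤ B(θ(t) + τ) + 2B^p τ ≤ BΛ(t) + 7B^(p+1) τ.

For each j, consider the contexts

c′ = f[x₁,…,x_{j−1}, □, t_{j+1},…,t_k]·c, with x₁,…,x_{j−1} ∈ X.

Suppose that they all satisfy err(t_j,c′) ≤ δ(t_j). Then the j-th term of the sum contributes at most B^(j−1) δ(t_j), and the whole sum contributes at most δ(t₁) + BΛ(t). This gives err(t,c) ≤ δ(t), a contradiction.

So k ≥ 1, and one of these at most pN^(p−1) pairs has err(t_j,c′) > δ(t_j). We find it by membership queries and continue with it. Each step descends one edge of t and adds at most pm nodes to the context. ∎

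**Lemma 6.** From a counterexample z to Eval, one can find in polynomial time an uncovered subtree of z or an uncovered context. The size of this context exceeds the largest size in Y ∪ {□} by at most pm².

*Proof.* If Eval(z) reaches step 4, then err(z,□) > γ − ε ≥ δ(z) by (4), and Lemma 5 applies.

Otherwise the linear program of some path has no solution. We may assume that every subtree t of z is covered, say by a code α\*(t). For each node t = f[t₁,…,t_k] of that path with k ≥ 1, each y ∈ Y and all x_i ∈ X, we test the following:

- (i) the context f[□, x₂,…,x_k]·y is covered;
- (ii) for 2 ≤ j ≤ k, the context c′ = f[t₁, x₂,…,x_{j−1}, □, t_{j+1},…,t_k]·y satisfies err(t_j,c′) ≤ δ(t_j).

If (i) fails we are done. If (ii) fails, Lemma 5 applies, since t_j and its descendants already have codes. The bound on the size holds in both cases.

Suppose that all the tests succeed. We show that the codes α\*(t) solve the linear program, which is a contradiction. At the leaf of the path the constraint holds because τ ≤ θ(t). At any other node,

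α\*(t) − f[α\*(t₁), α(t₂),…,α(t_k)]
 = (α\*(t) − t) + (t − f[t₁, α(t₂),…,α(t_k)]) + f[t₁ − α\*(t₁), α(t₂),…,α(t_k)].

We bound the three terms in the seminorm |·|_Y. The first is at most τ. For the second, replace t₂,…,t_k by their codes in this order. By (ii) the total change is at most Σ_{j≥2} B^(j−2) δ(t_j) = Λ(t). By (i) and (6), the third term is at most B^(p−1)(Bτ + (1+B)τ) ≤ 3B^p τ. The sum is at most θ(t). ∎

The two lemmas replace the children in different orders: t₁ comes first in Lemma 5 and last in Lemma 6. This is why a binary branching costs only one factor of B.

> **Algorithm LearnApprox**
> **input:** the two oracles, and parameters satisfying (3)
> **output:** a program within γ of the target on M(m,s)
>
> 1. Set X = Y = ∅.
> 2. Fill the table and submit Eval as a hypothesis. If the answer is YES, output it.
> 3. Apply Lemma 6 to the counterexample. Add the uncovered tree to X, or the uncovered context to Y, and return to step 2.

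**Theorem 3.** For a fixed alphabet and parameters satisfying (3), LearnApprox is a deterministic polynomial learner that succeeds on every (r,ε)-series. It makes fewer than 16rb equivalence queries.

*Proof.* When a tree is added to X, its row is not within τ of any combination of the earlier rows with norm at most B. By Lemma 4, X never reaches N elements. The same holds for Y. So there are at most 2N−2 counterexamples, and at most 2N−1 equivalence queries.

The trees of X have at most m nodes, and by Lemma 6 the contexts of Y have at most 1 + Npm² nodes. Since |X⁺| = O(N^p), all the queries and linear programs are of polynomial size and number. ∎

**Corollary 1.** Let γ = 1/3. Take the alphabet of Section 3, κ, r and m as in (2), and s = 1 + ⌊log₃ L⌋, with L large.

- With b = ⌈(1/2 + κ) s log₂ r⌉, the (r,ε)-series are learnable in polynomial time.
- With b = ⌊(1/2 − κ)(s−1) log₂ r⌋, they require exp(r^Ω(1)) queries. Under the assumption of Theorem 2, even the (r,0)-series have no polynomial learner.

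*Proof.* Here s = Θ(log r) and m ≤ r. For the first value of b, the logarithm of the right side of (3) is (s/2) log₂ r + O(log r · log log r), so Theorem 3 applies. The second claim follows from Theorems 1 and 2, since L = r^(1/A). ∎

**Corollary 2.** On strings, some b = O(log(2rm/γ)) suffices to learn the (r,ε)-series in polynomial time.

*Proof.* Take s = 0 and p = 1 in (3). ∎

## 5 Conclusion

The Hankel method of Habrard and Oncina can be made to tolerate errors in the values, but it tolerates much smaller errors on trees than on strings. For bounded series, in the range of Corollary 1, the threshold is r^(−s/2) up to lower order terms in the exponent. The lower bound is unconditional when the rank is approximate, and rests on a cryptographic assumption when the rank is exact.

Two questions remain. Our learner outputs a program, and we do not know whether the same precision suffices to output an automaton when the target is one. Also, for a fixed s and binary trees, our bounds on the exponent of r are essentially (s−1)/2 and (s+4)/2, so the additive constant is undetermined.
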